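# THE GAUSSIAN LIMITS OF THE CENTRAL LIMIT THEOREM WITH $L_2$ BRACKETING

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a centered Gaussian process whose index set is compact in the $L_2$-distance, with metric entropy $H$. We ask whether some process with the covariance of $Z$ satisfies the $L_2$ bracketing condition of Ossiander (1987), so that $Z$ occurs as a limit in that central limit theorem. Dudley's condition $\int H^{1/2}<\infty$ is necessary but not sufficient. The best sufficient condition expressible by an upper bound on $H$ is $\int H<\infty$. For convex index sets $\int H^{1/2}\ln(e+H)<\infty$ suffices, and this is sharp among entropy bounds $h$ with $uh(u)$ nonincreasing. For a Gaussian vector in Hilbert space, indexed by the unit ball, we give necessary and sufficient conditions on the eigenvalues, both for Ossiander's theorem and for the Lipschitz theorem of Jain and Marcus (1975). The former has strictly more limits.

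*AMS 2020 subject classifications.* Primary 60F17, 60G15; secondary 41A46, 46B09.

*Key words and phrases.* Bracketing, metric entropy, empirical processes, Gaussian processes, isometric embeddings.

## 1. Introduction

This paper studies which Gaussian processes can appear as limits in the central limit theorem under $L_2$ bracketing.

Let $T$ be a compact subset of $\ell_2$, and let $Z_T$ be the centered Gaussian process on $T$ with covariance $\langle s,t\rangle$. Every centered Gaussian process with an $L_2$-compact index set has this form. Let $\{f(t,V):t\in T\}$ be any mean zero process with the same covariance, and let $V_1,V_2,\dots$ be independent copies of $V$. Ossiander (1987) proves that, for a separable measurable version of $f$, the sums $n^{-1/2}\sum_{i\le n}f(\cdot,V_i)$ converge in law to $Z_T$ in the sup-norm whenever

$$\int_0^1 H^B(u,f)^{1/2}\,du<\infty. \tag{1.1}$$

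Here $H^B$ is the entropy with bracketing in $L_2$. This contains the bracketing theorems of Dudley (1978, 1981) and the theorem of Jain and Marcus (1975) for Lipschitz processes. Condition (1.1) is modeled on, and implies, the continuity condition of Dudley (1967),

$$\int_0^1 H(u,T)^{1/2}\,du<\infty. \tag{1.2}$$

It is well known that a particular $f$ can fail (1.1) although (1.2) holds. Later work, such as Talagrand (1987) and Andersen, Giné, Ossiander and Zinn (1988), gives finer conditions on a given $f$. We instead fix the limit and allow every $f$ with the right covariance, on every probability space. *Can one of them be made to satisfy* (1.1)? If so, we call $Z_T$ a *bracketing limit*. We have not found this question in the literature. A negative answer means that the covariance alone excludes (1.1).

One might expect (1.2) to be enough. For arbitrary $T$, however, the sharp entropy condition is

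$$\int_0^1 H(u,T)\,du<\infty, \tag{1.3}$$

with no square root. Its sufficiency follows easily from Dudley's chaining argument; the point is that it cannot be weakened. For example, there is a Gaussian sequence with $H(u,T)\le 1/u$ which is not a bracketing limit.

For convex $T$, as for a Gaussian vector in a separable Banach space indexed by the dual ball, the answer is different. The much weaker condition

$$\int_0^1 H(u,T)^{1/2}\ln\big(e+H(u,T)\big)\,du<\infty \tag{1.4}$$

then suffices. It is sharp among entropy bounds $h$ for which $uh(u)$ is nonincreasing.

For ellipsoids we obtain exact criteria. Suppose, for instance, that a Gaussian vector in Hilbert space has covariance eigenvalues $1/(i\ln^\beta(i+1))$, with $\beta>1$, and is indexed by the unit ball. Then:

| Property | Holds if and only if |
|---|---|
| Dudley's condition (1.2) | $\beta>2$ |
| It is a limit in Ossiander's theorem | $\beta>3$ |
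| It is a limit in the Jain–Marcus Lipschitz theorem | $\beta>4$ |

The first line is classical; see Talagrand (2014), Section 2.5.

The closest earlier work known to us concerns prescribed Gram matrices. Kashin and Szarek (2003) ask when given inner products can be reproduced by functions of small sup-norm. Alon, Makarychev, Makarychev and Naor (2006) show that the optimal order for $N$ unit vectors is $(\ln N)^{1/2}$. Those results concern one uniform bound, whereas we must treat arbitrary systems of brackets at all scales.

Section 2 contains the notation and three elementary lemmas. Arbitrary index sets are treated in Section 3, ellipsoids in Section 4 and convex sets in Section 5. Section 6 discusses the scope of the results.

## 2. Notation and preliminaries

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $|\cdot|$ is the Hilbert norm. Let $H(u,T)$ be the logarithm of the least number of closed balls of radius $u$, centered in $T$, which cover $T$. For another pseudo-metric $\rho$ we write $H(u,T,\rho)$.

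**DEFINITION 2.1.** A *realization* of $T$ is a mean zero process $f(t)=f(t,V)$ with $Ef(s)f(t)=\langle s,t\rangle$ for $s,t\in T$. A *bracket of size $u$* is a pair $f^-\le f^+$ of square integrable r.v.'s with $\|f^+-f^-\|_2\le u$. It contains $f(t)$ if $f^-\le f(t)\le f^+$ a.s. The logarithm of the least number of such brackets needed to contain all the $f(t)$ is $H^B(u,f)$.

**DEFINITION 2.2.** $Z_T$ is a *bracketing limit* if some realization satisfies (1.1). It is a *Lipschitz limit* if some realization satisfies

$$|f(s)-f(t)|\le\Gamma\rho(s,t)\quad\text{a.s., for all }s,t\in T, \tag{2.1}$$

with $E\Gamma^2\le1$ and a pseudo-metric $\rho$ such that $\int_0^1H(u,T,\rho)^{1/2}du<\infty$.

Under (2.1), $H^B(2u,f)\le H(u,T,\rho)$. Thus Lipschitz limits are bracketing limits. Every realization is $L_2$-continuous, and so has a separable measurable version.

Put $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. Let $e_j=e_j(T)$ be the least radius for which $N_j$ balls centered in $T$ cover $T$. Let $\pi_j$ map each point to a nearest center, and set

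$$b_j=b_j(T)=2^{j/2}e_j(T).$$

Given a nonincreasing $h:(0,1]\to[0,\infty)$ and $A>0$, let

$$r_j=\sup\{u\in(0,1]:h(u)\ge A2^j\},\qquad \sup\emptyset=0. \tag{2.2}$$

Then $r_j\downarrow0$. The integrals of $h^{1/2}$, $h^{1/2}\ln(e+h)$ and $h$ converge together with, respectively,

$$\sum2^{j/2}r_j,\qquad\sum j2^{j/2}r_j,\qquad\sum2^jr_j. \tag{2.3}$$

When $h=H(\cdot,T)$, we may replace $r_j$ by $e_j$. We pass between these sums and integrals without comment.

For a finite set $S$ let $w(S)=E\max_{s\in S}Z_S(s)$. We use Sudakov's inequality $b_j(S)\le Cw(S)$. We also use the Sudakov–Fernique inequality: $w(A_1S)\le w(A_2S)$ if $A_1,A_2$ are linear and $|A_1x|\le|A_2x|$ for all $x$. For both, see Ledoux and Talagrand (1991), Chapter 3.

The lower bounds start with a change of density, a device familiar from Lewis (1978). Write $\operatorname{osc}_A(x)=\sup_{s,t\in A}\langle s-t,x\rangle$.

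**LEMMA 2.1.** *Let $f$ be a realization of $T$, let $F\neq\{0\}$ be a finite-dimensional subspace of $\operatorname{span}T$, and let $M$ be positive definite on $F$. There is a random vector $Y$ in $F$ with*

$$E\langle x,Y\rangle^2=|x|^2\quad(x\in F),\qquad\langle MY,Y\rangle=\operatorname{tr}M\quad\text{a.s.},$$

*such that $E\operatorname{osc}_A(Y)^2\le u^2$ whenever $A\subset T\cap F$ and $f(A)$ lies in a bracket of size $u$. Under (2.1) there is also a r.v. $\tilde\Gamma$ with $E\tilde\Gamma^2\le1$ such that $\operatorname{osc}_A(Y)\le\tilde\Gamma\operatorname{diam}_\rho A$ a.s. for each $A\subset T\cap F$.*

**PROOF.** The map $f$ extends to a linear isometry on $\operatorname{span}T$, so $f(t)=\langle t,X\rangle$ on $F$ for a random vector $X$ with identity covariance. Passing to a countable dense subset of $A$ gives the oscillation bounds for $X$ and $\Gamma$. Now $q=\langle MX,X\rangle/\operatorname{tr}M$ is a probability density which vanishes only where $X=0$. Under the measure with density $q$, take $Y=q^{-1/2}X$ and $\tilde\Gamma=q^{-1/2}\Gamma$. □

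Given an orthonormal basis $(\phi_i)$, a *box* is a set $\{x:\alpha_i\le\langle x,\phi_i\rangle\le\alpha_i'\text{ for all }i\}$. A Minkowski sum of boxes lies in a box whose diameter is at most the sum of the diameters.

**LEMMA 2.2.** *Suppose that, in a fixed orthonormal basis, $T$ is covered for each $k\ge1$ by $\exp(C2^k)$ boxes of diameter at most $u_k$, where $\sum2^{k/2}u_k<\infty$. Then $Z_T$ is a bracketing limit.*

**PROOF.** Let $P(I=i)=2^{-i}$ for $i\ge1$, and let $\varepsilon$ be an independent symmetric sign. Then $f(t)=\varepsilon2^{I/2}\langle t,\phi_I\rangle$ is a realization. A box of diameter $u$ gives a bracket of size $u$. □

**LEMMA 2.3.** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be summable, let $m\ge1$ be an integer, and put $\Lambda_m=\sum_i\lambda_i\min(1,i/m)^2$. The ellipsoid $\{(\lambda_i^{1/2}x_i):|x|\le1\}$ is covered by $e^{Cm}$ boxes of diameter $C(\Lambda_m/m)^{1/2}$. In particular, the unit ball of $\mathbb R^d$ is covered by $e^{Cm}$ boxes of diameter $C(d/m)^{1/2}$.*

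**PROOF.** Since $\lambda_m\le3\Lambda_m/m$, the indices $i>m$ can be divided into at most $m+1$ consecutive groups $G$ with $\sum_G\lambda_i\le4\Lambda_m/m$. Make each $i\le m$ a group by itself.

For $|x|\le1$ record the integers $q_G=\lceil(m\sum_Gx_i^2)^{1/2}\rceil$. As $\sum q_G\le\sum q_G^2\le8m$, there are at most $e^{Cm}$ possible lists. A list confines each $x_i$, $i\in G$, to the interval $|x_i|\le q_Gm^{-1/2}$.

For $i\le m$ divide this interval into at most $(2q_{\{i\}}+1)m/i$ pieces of length at most $im^{-3/2}$. This multiplies the count by at most $3^{8m}m^m/m!\le e^{Cm}$. The resulting boxes for the ellipsoid have squared diameter at most

$$\sum_{i\le m}\frac{\lambda_ii^2}{m^3}+\sum_G\frac{4\Lambda_m}{m}\cdot\frac{4q_G^2}{m}\le\frac{C\Lambda_m}{m}.\qquad\square$$

## 3. Arbitrary index sets

**THEOREM 3.1** (Entropy criterion). *For a nonincreasing $h:(0,1]\to[0,\infty)$ the following are equivalent.*

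(i) $\int_0^1h(u)\,du<\infty$.

(ii) *$Z_T$ is a Lipschitz limit for every compact $T$ with $H(\cdot,T)\le h$ on $(0,1]$.*

(iii) *$Z_T$ is a bracketing limit for every such $T$.*

The obstruction comes from random finite sets, used in the manner of Gluskin (1981).

**PROPOSITION 3.1.** *For all large $d$ there is a set $T_d$ of $d^2$ points in the unit ball of $\mathbb R^d$ such that every realization $f$ of $T_d$ satisfies*

$$H^B\big(c(\ln d)^{1/2},f\big)\ge\tfrac15\ln d.$$

**PROOF OF THEOREM 3.1.** Suppose first that $\sum b_j<\infty$. With $0/0=0$, let

$$G=1+\sup_j\max_t|Z_T(\pi_{j+1}t)-Z_T(\pi_jt)|/b_j.$$

Then $P(G>1+x)\le2\sum_jN_{j+1}^2\exp(-x^22^j/8)$, so $\|G\|_2\le C$. The realization $f=Z_T$ satisfies (2.1) with $\Gamma=G/\|G\|_2$ and $\rho(s,t)=\|(Z_T(s)-Z_T(t))/\Gamma\|_\infty$. Moreover,

$$\rho(t,\pi_kt)\le C\sum_{j\ge k}b_j. \tag{3.1}$$

Under (i), $\sum_k2^{k/2}\sum_{j\ge k}b_j\le C\sum_j2^je_j<\infty$. This proves (ii), which implies (iii).

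Now suppose that (i) fails. Define $r_j$ by (2.2) with $A=2$, so that $\sum2^jr_j=\infty$. Let $d_j=\lfloor\exp2^{j-1}\rfloor$ and, for a large $j_0$, form the compact set

$$T=\{0\}\cup\bigcup_{j\ge j_0}r_jT_{d_j}.$$

The ball of radius $u$ about $0$ contains all pieces with $r_j\le u$. If there are other pieces, let $J$ be the last index with $r_J>u$. Then

$$H(u,T)\le\ln\Big(1+\sum_{j\le J}\exp2^j\Big)\le2^{J+1}\le h(u).$$

By Proposition 3.1, every realization of $T$ satisfies

$$H^B(c2^{j/2}r_j,f)\ge c2^j,\qquad j\ge j_0. \tag{3.2}$$

Since $\sum2^{j/2}\cdot2^{j/2}r_j=\infty$, condition (1.1) fails. □

Applying (3.1) and (3.2) to $h(u)=u^{-\gamma}$ gives the exact exponent.

**COROLLARY 3.1.** *Let $0<\gamma<2$ and $\gamma^*=2\gamma/(2-\gamma)$. If $H(u,T)\le u^{-\gamma}$ on $(0,1]$, then $H^B(u,Z_T)=O(u^{-\gamma^*})$ as $u\to0$. For some such $T$, every realization satisfies $\liminf_{u\to0}u^{\gamma^*}H^B(u,f)>0$.*

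**PROOF OF PROPOSITION 3.1.** Let $\nu$ be the empirical measure of $d^2$ independent points $x_a$ from the standard Gaussian measure $\gamma_d$.

For a Vapnik–Červonenkis class of dimension $v$ and a sample of size $N$, the expected maximal deviation of the empirical measure is at most $C(v/N)^{1/2}$; see van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1. Intersections of two half-spaces form a class of dimension at most $Cd$. For large $d$ we can therefore fix the points so that they span $\mathbb R^d$, all $|x_a|\le2d^{1/2}$, and

$$|\nu(D)-\gamma_d(D)|\le Cd^{-1/2} \tag{3.3}$$

for every intersection $D$ of two open half-spaces. Let $T_d=\{x_a/(2d^{1/2})\}$.

Let $p=d^{-1/8}$, and let $\tau$ be the level exceeded by a standard normal r.v. with probability $p$. Then $\tau\ge c(\ln d)^{1/2}$. For a unit vector $\theta$ put $\varphi_\theta(x)=p-\mathbf 1_{[\langle x,\theta\rangle>\tau]}$. This function has $\gamma_d$-mean zero and variance at most one. Expansion in Hermite polynomials gives $|\int\varphi_\theta\varphi_{\theta'}\,d\gamma_d|\le|\langle\theta,\theta'\rangle|$. By (3.3),

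$$\int\varphi_\theta\varphi_{\theta'}\,d\nu\le|\langle\theta,\theta'\rangle|+Cd^{-1/2}. \tag{3.4}$$

Given a realization, apply Lemma 2.1 with $M=I$ and let $\theta=d^{-1/2}Y$. This is a random unit vector, and an independent copy $\theta'$ satisfies $E\langle\theta,\theta'\rangle^2=1/d$.

Let $A$ be the set of the $x_a$ corresponding to one nonempty bracket of size $\tau/2$. Then $E\operatorname{osc}_A(\theta)^2\le\tau^2$, so $\operatorname{osc}_A(\theta)\le2\tau$ with probability at least $3/4$. After replacing $\theta$ by $-\theta$ if necessary, the event

$$\Omega=\Big[\max_{x\in A}\langle x,\theta\rangle\le\tau\Big]$$

has probability at least $3/8$. The function $\psi(x)=E\mathbf 1_\Omega\varphi_\theta(x)$ is therefore at least $3p/8$ on $A$. Writing $\psi^2$ as an expectation over two independent copies and using (3.4), we obtain

$$(3p/8)^2\nu(A)\le\int\psi^2d\nu\le E|\langle\theta,\theta'\rangle|+Cd^{-1/2}\le Cd^{-1/2}.$$

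Thus $\nu(A)\le Cd^{-1/4}$, and at least $cd^{1/4}$ brackets are needed. □

## 4. Ellipsoids and sums of balls

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be summable, and let

$$\mathcal E=\{(\lambda_i^{1/2}x_i):|x|\le1\},\qquad R_k=\Big(\sum_{i\ge2^k}\lambda_i\Big)^{1/2}.$$

The process $Z_{\mathcal E}$ is the Gaussian vector in $\ell_2$ with covariance eigenvalues $\lambda_i$, indexed by the unit ball.

**THEOREM 4.1** (Gaussian vectors in Hilbert space). *$Z_{\mathcal E}$ is a bracketing limit if and only if $\sum_kR_k<\infty$. It is a Lipschitz limit if and only if $\sum_kk^{1/2}R_k<\infty$.*

Necessity rests on the following estimate, which is used again in Section 5.

**PROPOSITION 4.1.** *Let $k$ exceed a suitable absolute constant. Let $U_j$ be the unit balls of mutually orthogonal subspaces of dimensions $2^j$. Suppose that, for some $s_j\ge0$,*

$$T\supset\sum_{j=2k}^{8k}s_jU_j,\qquad\kappa=\sum_{j=2k}^{8k}2^{j/2}s_j>0.$$

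*Then every realization $f$ of $T$ satisfies*

$$H^B(c2^{-k/2}\kappa,f)\ge c2^k. \tag{4.1}$$

*If $f$ satisfies (2.1), then also*

$$H(ck^{1/2}2^{-k/2}\kappa,T,\rho)\ge c2^k. \tag{4.2}$$

**PROOF OF THEOREM 4.1.** For $l\ge0$ let $I_l=\{i:N_l\le i<N_{l+1}\}$ and $D_l=(\sum_{I_l}\lambda_i)^{1/2}$. For $l\ge1$ we have $D_l\le R_{2^l}\le\sum_{l'\ge l}D_{l'}$. Hence, for $a\in\{0,1/2\}$,

$$\sum_kk^aR_k<\infty\iff\sum_l2^{(1+a)l}D_l<\infty. \tag{4.3}$$

*Necessity.* Let $U_j$ be the unit ball on the coordinates $2^j\le i<2^{j+1}$. If $\sum\alpha_j^2\le1$, then $\mathcal E\supset\sum\alpha_j\lambda_{2^{j+1}}^{1/2}U_j$. Optimizing over $\alpha$, we may apply Proposition 4.1 with

$$\kappa_k^2=\sum_{j=2k}^{8k}2^j\lambda_{2^{j+1}}\ge\frac12\sum_{2^{2k+1}\le i<2^{8k+2}}\lambda_i.$$

In particular $\kappa_k\ge D_l/2$ for $2^{l-2}\le k<2^{l-1}$. By (4.1), a bracketing limit must have $\sum\kappa_k<\infty$. By (4.2), a Lipschitz limit must have $\sum k^{1/2}\kappa_k<\infty$. Now use (4.3).

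*Sufficiency for brackets.* In Lemma 2.3, $\Lambda_{2^k}^{1/2}\le C\sum_{0\le j\le k}2^{j-k}R_j$. This is summable in $k$ when $\sum R_k<\infty$, so Lemma 2.2 applies.

*Sufficiency for the Lipschitz condition.* Assume $\sum2^{3l/2}D_l<\infty$. Take independent symmetric signs $\varepsilon_l$ and independent indices $i_l\in I_l$ with $P(i_l=i)=\lambda_i/D_l^2$. For $t=(\lambda_i^{1/2}x_i)$ let $f(t)=\sum_l\varepsilon_lD_lx_{i_l}$. This realization satisfies (2.1) with $\Gamma=1$ and

$$\rho(t,t')=\sum_lD_l\max_{i\in I_l}|x_i-x_i'|.$$

Let $d=\operatorname{card}I_l$ and $s>0$. The Euclidean unit ball of $\mathbb R^d$ can be approximated in the sup-norm by $e^{Cs}$ points, with error $C(2^l/s)^{1/2}$. Indeed, if $m=\lfloor2^{-l}s\rfloor\ge1$, rounding toward zero to multiples of $m^{-1/2}$ produces at most $(2d+1)^m$ points. If $m=0$, use the origin. When $s\ge d$, the usual volume bound also gives $e^{Cs}$ points with error $d/s$.

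For $k\ge1$ use $s=2^{k-|l-\lfloor\log_2k\rfloor|}$ in block $l$. These values sum to at most $3\cdot2^k$. If $k<2^{l+3}$, the first error is at most $C2^{-k/2}2^lk^{-1/2}$. Otherwise $d\le2^{k/4}$ and $s\ge2^k/k$, so the second error is at most $k2^{-3k/4}$. Thus $\mathcal E$ is covered by $\exp(C2^k)$ sets of $\rho$-diameter at most $u_k$, where

$$\sum_k2^{k/2}u_k\le C\sum_lD_l\Big(2^l\sum_{k<2^{l+3}}k^{-1/2}+\sum_kk2^{-k/4}\Big)\le C\sum_l2^{3l/2}D_l<\infty.\qquad\square$$

**PROOF OF PROPOSITION 4.1.** Put $a_j=2^{j/2}s_j$ and discard the indices with $a_j<\kappa/(14k)$. This reduces $\kappa$ by at most one half, and we keep the same letter for the new sum. Let $K=\sum s_jU_j$ over the remaining indices, and let $P_j$ be the projection onto $\operatorname{span}U_j$. Note that

$$\sum_js_j\le2^{-k}\kappa. \tag{4.4}$$

Apply Lemma 2.1 on $\operatorname{span}K$ with $M=\sum_ja_j2^{-j}P_j$, whose trace is $\kappa$. Let $n$ be an integer with $14k\le n\le2^k$. Then

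$$E|MP_jY|^2=s_j^2,\qquad|MP_jY|^2\le a_j2^{-j}\kappa\le ns_j^2. \tag{4.5}$$

Take independent copies $Y_1,\dots,Y_n$ of $Y$ and independent symmetric signs $\varepsilon_i$. Define

$$\xi_j=n^{-1/2}\sum_{i\le n}\varepsilon_iMP_jY_i,\qquad\xi=\sum_j\xi_j\mathbf 1_{[|\xi_j|\le11s_j]},$$

so that $\xi/11\in K$.

Let $\xi_j'$ be $\xi_j$ without its first term. By (4.5), $|\xi_j|>11s_j$ implies $|\xi_j'|>10s_j$. The latter event is independent of $Y_1$ and has probability at most $1/100$. The nonnegative variables $\langle MP_jY_1,Y_1\rangle$ sum to $\kappa$. Therefore

$$E\big|\varepsilon_1\langle\xi,Y_1\rangle-n^{-1/2}\kappa\big|\le\sum_jE|\langle\xi_j',Y_1\rangle|+\frac{\kappa}{100n^{1/2}}\le\sum_js_j+\frac{\kappa}{100n^{1/2}}\le\frac{\kappa}{64n^{1/2}}$$

for large $k$, by (4.4). Set $\delta=\kappa/(22n^{1/2})$. For each $i$, the inequality $\varepsilon_i\langle\xi/11,Y_i\rangle\ge\delta$ fails with probability at most $1/32$. Hence, with probability at least $3/4$,

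$$\text{some }t\in K\text{ has }\varepsilon_i\langle t,Y_i\rangle\ge\delta\text{ for at least }7n/8\text{ indices }i. \tag{4.6}$$

To prove (4.1), take $n=2^k$. Suppose that $A\subset K$ and $f(A)$ lies in a bracket of size $\delta/2$. If $\sup_{t\in A}\varepsilon_i\langle t,Y_i\rangle\ge\delta$ for both values of $\varepsilon_i$, then $\operatorname{osc}_A(Y_i)\ge2\delta$, which has probability at most $1/16$. Thus the independent events $[\sup_{t\in A}\varepsilon_i\langle t,Y_i\rangle\ge\delta]$ have probability at most $17/32$. By Hoeffding's inequality, at least $7n/8$ of them occur with probability at most $e^{-n/5}$. In view of (4.6), at least $\frac34e^{n/5}$ brackets are needed.

To prove (4.2), take $n=\lfloor2^k/k\rfloor$ and sample the pairs $(Y_i,\tilde\Gamma_i)$. With probability at least $7/8$, no more than $n/8$ of the $\tilde\Gamma_i$ exceed $8$. Consider a finite cover of $K$ by subsets $A$ of $\rho$-diameter at most $\delta/16$, and fix $t_A\in A$. By (4.6), with probability at least $5/8$ some $t_A$ satisfies $|\langle t_A,Y_i\rangle|\ge\delta/2$ for at least $3n/4$ indices.

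For fixed $A$ and $i$, this inequality has probability at most $4|t_A|^2/\delta^2\le C2^{-k}$, by (4.4). So a fixed $A$ has the stated property with probability at most

$$2^n(C2^{-k})^{3n/4}\le e^{-c2^k}.$$

The cover must have at least $\frac58e^{c2^k}$ members, and (4.2) follows. □

## 5. Convex index sets

**THEOREM 5.1** (Entropy criterion for convex sets).

(i) *If $T$ is compact and convex and satisfies (1.4), then $Z_T$ is a bracketing limit.*

(ii) *Let $h:(0,1]\to[0,\infty)$ be such that $uh(u)$ is nonincreasing and $\int_0^1h^{1/2}\ln(e+h)\,du=\infty$. Then there is a compact, convex, symmetric $T$ with $H(\cdot,T)\le h$ on $(0,1]$ for which $Z_T$ is not a bracketing limit.*

The sets of Proposition 3.1 have dimension exponential in their entropy. Convexity limits this behavior, because averages of points spread over many dimensions create entropy at finer scales. Bounds on Gaussian width after the removal of a finite-dimensional subspace appear in Pisier (1989), Chapter 9, and Li and Linde (1999). We need the following bound on individual entropy numbers, with no logarithmic factor.

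**PROPOSITION 5.1.** *Let $T$ be compact and convex, with diameter at most $1$, and let $k\ge1$. There is an orthogonal projection $Q$ with $\dim\ker Q\le\exp(Ck^2)$ such that*

$$\max_{0\le j\le k}b_j(QT)\le Cb_k(T)+2^{-k}.$$

**PROOF OF THEOREM 5.1(i).** We verify the hypothesis of Lemma 2.2. It is unaffected by translations and dilations, so assume that $0\in T$ and $\operatorname{diam}T\le1$. By (1.4), $\sum jb_j<\infty$.

*Step 1: orthogonal blocks.* For $l\ge1$ choose $k_l\in[2^l,2^{l+1})$ minimizing $b_k$. Let $Q_l$ be the corresponding projection from Proposition 5.1, and let $\beta_l=Cb_{k_l}+2^{-k_l}$ be the bound it provides. Then $\sum4^l\beta_l<\infty$.

Fix a dense sequence $x_0,x_1,\dots$ in $\ell_2$. Define mutually orthogonal subspaces $F_l$ by

$$F_0\oplus\dots\oplus F_l=\ker Q_1+\dots+\ker Q_{l+1}+\operatorname{span}\{x_0,\dots,x_l\}.$$

Their closed sum is $\ell_2$. Let $P_l$ be the projection onto $F_l$, and let $d_l=\dim F_l$. Blocks of dimension zero will be ignored. Since $F_l\perp\ker Q_l$ for $l\ge1$,

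$$d_l\le\exp(C4^l)\quad(l\ge0),\qquad b_j(P_lT)\le\beta_l\quad(l\ge1,\ j\le2^l). \tag{5.1}$$

*Step 2: a chain adapted to the blocks.* Let $\pi_i^l$ be the map $\pi_i$ associated with $P_lT$, except that $\pi_0^l=0$. This exception at most doubles the error. For $j\ge1$ put $l_j=\lfloor\log_2j\rfloor$ and

$$\sigma_jt=\sum_{l\le l_j}P_l\pi_jt+\sum_{l>l_j}\pi^l_{(j+l_j-l)_+}P_lt.$$

The map $\sigma_j$ takes at most $\prod_{i\le j}N_i\le N_j^2$ values, and $P_l\sigma_jt=0$ for $l\ge2j$. On the blocks $l\le l_j$ taken together, its error is at most $e_j$. For $l>l_j$, (5.1) gives

$$|P_l(t-\sigma_jt)|\le3\beta_l2^{-j/2}(2^l/j)^{1/2}.$$

In particular, put

$$a_j^0=jb_j+j^{-1/2}\sum_{l:\,2^l>j}2^{3l/2}\beta_l,\qquad a_j=a_j^0+a_{j+1}^0.$$

Then $\sum a_j\le C\sum jb_j+C\sum4^l\beta_l<\infty$, and $\sigma_jt\to t$.

The set $\Delta_j=\{\sigma_{j+1}t-\sigma_jt:t\in T\}$ has at most $N_j^6$ elements, all supported on the blocks $l<2j+2$. The preceding error bounds give

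$$j\max_{v\in\Delta_j}|v|+\sum_l2^l\max_{v\in\Delta_j}|P_lv|\le C2^{-j/2}a_j. \tag{5.2}$$

*Step 3: a random basis.* We split each link into a part with bounded coordinates and a part with small norm. Splittings of this type for random coordinate projections are used by Mendelson (2010).

Choose independent Haar distributed orthonormal bases of the $F_l$. For a fixed $v$, the coordinates of $P_lv$ are $|P_lv|\theta_{l,i}$, $i\le d_l$, where the $\theta_l$ are independent and uniform on the unit spheres. If $P_lv=0$, use any fixed direction to define $\theta_l$. Let $\tau_l=C_12^l$ and

$$\Xi(v)=\sum_l\sum_{i\le d_l}\big((d_l/2)^{1/2}|\theta_{l,i}|-\tau_l\big)_+^2.$$

A standard Gaussian vector in $\mathbb R^d$ has independent length and direction, and its mean length is at least $(d/2)^{1/2}$. A standard normal r.v. $g$ satisfies $E\exp\{(|g|-\tau)_+^2/4\}\le1+2^{1/2}e^{-\tau^2/2}$. By Jensen's inequality and (5.1), for a large absolute $C_1$,

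$$Ee^{\Xi(v)/4}\le\prod_l\big(1+2^{1/2}e^{-\tau_l^2/2}\big)^{d_l}\le e.$$

Since $e\sum_{j\ge1}N_j^6\exp(-8\cdot2^j)<1$, we can fix the bases so that $\Xi(v)\le32\cdot2^j$ for all $j\ge1$ and $v\in\Delta_j$. All boxes below refer to the union of these bases.

For $v\in\Delta_j$ write $v=y+z$, where $y$ is obtained by clipping the coordinates in block $l$ at $\pm(2/d_l)^{1/2}\tau_l|P_lv|$. By (5.2), all these vectors $y$ lie in one centered box of diameter $C2^{-j/2}a_j$. By the Cauchy–Schwarz inequality and (5.2),

$$\|z\|_*:=\sum_ld_l^{1/2}|P_lz|\le(2\Xi(v))^{1/2}|v|\le Ca_j/j. \tag{5.3}$$

*Step 4: counting boxes.* For an integer $L\ge1$ let

$$W_L=\{z:\|z\|_*\le1,\ P_lz=0\text{ for }l\ge L\}.$$

Its coordinates in block $l$ are bounded by $d_l^{-1/2}$, so $W_L$ lies in one centered box of diameter $2L^{1/2}$.

It can also be covered by $e^{CL}$ boxes of diameter $CL^{-1/2}$. To see this, record $m_l=1+\lfloor Ld_l^{1/2}|P_lz|\rfloor$ for $l<L$. As $\sum m_l\le2L$, there are at most $4^L$ lists. Given the list, $P_lz$ lies in a ball of radius $m_l/(Ld_l^{1/2})$. Lemma 2.3 covers that ball by $e^{Cm_l}$ boxes of diameter $Cm_l^{1/2}/L$. Products of these boxes give the claimed cover.

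Now let $y_j+z_j$ be the splitting of $\sigma_{j+1}t-\sigma_jt$. For $k\ge1$,

$$t=\sigma_kt+\sum_{j\ge k}y_j+\sum_{k\le j<2^k}z_j+\sum_{j\ge2^k}z_j,$$

and the series converge absolutely. The first term takes at most $N_k^2$ values. The second lies in one fixed box. By (5.3), the third belongs to $(C\sum_{j\ge k}a_j/j)W_{2^{k+1}}$, for which we use the cover just constructed. In the fourth, $z_j\in(Ca_j/j)W_{2j+2}$, for which we use the single box.

Hence $T$ is covered by $\exp(C2^k)$ boxes of diameter at most

$$u_k=C\Big(\sum_{j\ge k}2^{-j/2}a_j+2^{-k/2}\sum_{j\ge k}\frac{a_j}{j}+\sum_{j\ge2^k}\frac{a_j}{j^{1/2}}\Big).$$

Interchanging the order of summation in each term gives $\sum_{k\ge1}2^{k/2}u_k\le C\sum_ja_j<\infty$. □

**PROOF OF THEOREM 5.1(ii).** Define $r_j$ by (2.2), with $A$ to be chosen. The assumptions give $r_{j+1}\ge r_j/2>0$ and $\sum j2^{j/2}r_j=\infty$. With $U_j$ as in Proposition 4.1, let

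$$s_j=(r_j-r_{j+1})/2,\qquad T=\sum_{j\ge0}s_jU_j.$$

This set is compact, convex and symmetric.

For each $j<k$ cover $s_jU_j$ by $(3\cdot4^{k-j})^{2^j}$ balls of radius $4^{j-k}s_j\le2^{j-k}r_k/2$. The remaining summands have total radius at most $r_k/2$. Thus $H(r_k,T)\le C_22^k$, with $C_2$ absolute.

Take $A=2C_2$. If $r_{k+1}\le u<r_k$, then $H(u,T)\le A2^k\le h(u)$. If $u\ge r_0$, then $H(u,T)=0$.

Since $r_j=2\sum_{i\ge j}s_i$, we have $\sum j2^{j/2}s_j=\infty$. Consequently $\sum_k\sum_{j=2k}^{8k}2^{j/2}s_j=\infty$. By (4.1), no realization satisfies (1.1). □

It remains to prove Proposition 5.1. The next lemma uses averages as in Maurey's empirical method [Pisier (1981)], but uses them to detect entropy.

**LEMMA 5.1.** *Let $K$ be a convex set covered by $e^n$ balls of radius $\epsilon$, where $n\ge1$. Let $S\subset K$ have at most $e^m$ points, where $m\ge2$, all of norm at most $R$. For every integer $N\ge2$ there is an orthogonal projection $P$, with range in $\operatorname{span}S$ and rank at most $\exp(C\ln m\ln N)$, such that*

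$$w((I-P)S)\le C\big(R(n/N)^{1/2}+\epsilon(Nm+n)^{1/2}\big). \tag{5.4}$$

**PROOF.** Work in $F=\operatorname{span}S$, replacing $K$ by $K\cap F$ and projecting the centers of the balls onto $F$. Let $g$ be standard Gaussian in $F$. Set

$$q_0=\lceil\log_4N\rceil,\qquad\eta=m^{-q_0/2}/N,\qquad\mathcal A=\{A:0\preceq A\preceq I,\ \operatorname{tr}A\le\eta^{-2}\}.$$

It is enough to find $A\in\mathcal A$ for which $w((I-A)S)$ obeys the bound (5.4). Indeed, let $P$ be the spectral projection of $A$ for the eigenvalues above $1/2$. Its rank is at most $2\eta^{-2}\le\exp(C\ln m\ln N)$. Also $|(I-P)x|\le2|(I-A)x|$, so the Sudakov–Fernique inequality applies.

Now $w((I-A)S)$ is the supremum of $E\langle g,(I-A)\xi\rangle$ over all joint laws of $g$ and an $S$-valued r.v. $\xi$. This expression is affine in $A$ and linear in the matrix $E\,\xi\otimes g$, which ranges over a convex set. Since $\mathcal A$ is compact and convex, the minimax theorem allows us to choose $A$ after the joint law.

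Fix such a law. Let $A$ be the spectral projection of $E\,\xi\otimes\xi$ for the eigenvalues above $\eta^2R^2$. Then $A\in\mathcal A$, and $\zeta=(I-A)\xi$ satisfies

$$E\langle x,\zeta\rangle^2\le\eta^2R^2|x|^2,\qquad x\in F.$$

We must bound $E\langle g,\zeta\rangle$.

Let $E(\zeta\mid g)=\sum_{q\ge0}\Phi_q(g)$ be the Hermite expansion. Gaussian hypercontractivity states that $\|\Psi\|_m\le(m-1)^{q/2}\|\Psi\|_2$ for a polynomial $\Psi$ of degree $q$; see Janson (1997), Theorem 5.10. Bounding the maximum of $e^m$ variables through their $m$th moments, we get

$$E|\Phi_q|^2=E\langle\zeta,\Phi_q\rangle\le E\max_{s\in(I-A)S}|\langle s,\Phi_q\rangle|\le e\,m^{q/2}\eta R^2. \tag{5.5}$$

Also $\sum_qE|\Phi_q|^2\le R^2$.

For $i\le N$ let $g_i=(g+3^{1/2}g_i')/2$, with independent standard Gaussian vectors $g_i'$. Given all these vectors, draw $\zeta_1,\dots,\zeta_N$ independently, $\zeta_i$ from the conditional law of $\zeta$ at the value $g_i$. Let $\bar\zeta=N^{-1}\sum_i\zeta_i$.

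By Mehler's formula, $E(\zeta_i\mid g)=\sum_q2^{-q}\Phi_q(g)$. Hence

$$E\langle g,\bar\zeta\rangle=\tfrac12E\langle g,\zeta\rangle.$$

The $\zeta_i$ are conditionally independent given $g$. Using (5.5) for $q\le q_0$ and $4^{-q}\le1/N$ for $q>q_0$, we obtain

$$E|\bar\zeta|^2\le\frac{R^2}{N}+\sum_q4^{-q}E|\Phi_q|^2\le\frac{CR^2}{N}.$$

The vector $\bar\zeta$ takes at most $e^{Nm}$ values. By convexity they lie in $(I-A)K$. Thus there is a function $y$ of $\bar\zeta$, with at most $e^n$ values, such that $|\bar\zeta-y|\le\epsilon$. The standard bounds for Gaussian maxima give

$$E\langle g,\bar\zeta-y\rangle\le\epsilon(2Nm)^{1/2}$$

and, with the maximum taken over the nonzero values $x$ of $y$,

$$E\langle g,y\rangle\le(E|y|^2)^{1/2}\Big(E\max_x\langle g,x/|x|\rangle^2\Big)^{1/2}\le C(RN^{-1/2}+\epsilon)n^{1/2}.$$

Adding these proves the required bound. □

**PROOF OF PROPOSITION 5.1.** For a compact convex set $K$ write $\mu(K)=\max_{j\le k}b_j(K)$. We first find an orthogonal projection $Q$, whose kernel lies in $\operatorname{span}K$ and has dimension at most $\exp(Ck^2)$, such that

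$$\mu(QK)\le\tfrac12\mu(K)+Cb_k(K). \tag{5.6}$$

Fix an integer $a\ge1$. For $0\le j\le k$ let $j'=\max(j-1,0)$ and $j''=\min(j+a,k)$. With the maps $\pi_i$ of $K$, put

$$S_j=\{\pi_{j''}t-\pi_{j'}t:t\in K\}\subset K-K.$$

Apply Lemma 5.1 to $S_j$ and $K-K$ with

$$m=2^{j+a+1},\quad n=2^{k+1},\quad N=2^{k-j+a},\quad R=3\cdot2^{-j/2}\mu(K),\quad\epsilon=2e_k(K).$$

Let $\ker Q$ be the sum of the ranges of the resulting $k+1$ projections. Its dimension is at most $\exp(C(k+a)^2)$. By (5.4) and the Sudakov–Fernique inequality,

$$w(QS_j)\le\omega:=C\big(2^{-a/2}\mu(K)+2^ab_k(K)\big).$$

By Sudakov's inequality, $QS_j$ is covered by $N_{j'}$ balls of radius $C2^{-j/2}\omega$. Each $t\in K$ is the sum of $\pi_{j'}t$, a point of $S_j$, and a vector of norm at most

$$e_{j''}(K)\le2^{-(j+a)/2}\mu(K)+e_k(K).$$

Since $N_{j'}^2\le N_j$, it follows that $b_j(QK)\le C\omega$. None of these constants depends on $a$, so a large absolute $a$ gives (5.6).

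Apply (5.6) $2k$ times, starting from $T$. The successive kernels are mutually orthogonal, so the composition is an orthogonal projection with kernel of dimension at most $2k\exp(Ck^2)$. The number $b_k$ never increases, and $\mu(T)\le2^{k/2}$. The final value of $\mu$ is therefore at most $2^{-k}+Cb_k(T)$. □

## 6. Remarks

Ossiander (1987), Section 5, asks how the bracketing condition is related to several others. Among them is the second theorem of Jain and Marcus (1975), which assumes (1.2) and sub-Gaussian increments. That theorem applies to $Z_T$ itself, so its limits are exactly the processes satisfying (1.2). Theorem 4.1 shows that the Lipschitz, bracketing and sub-Gaussian theorems have strictly increasing classes of limit laws.

The lower bounds depend on measuring brackets in $L_2$, whose norm is preserved by the change of density in Lemma 2.1. They do not extend to the weak-$L_2$ brackets of Andersen, Giné, Ossiander and Zinn (1988). To see this, take independent symmetric r.v.'s $\chi_i$ with variance one and weak-$L_2$ norm at most $2^{-i}$. For $T$ in the unit ball, let $f(t)=\sum t_i\chi_i$. Rounding the first $n$ coordinates to multiples of $2^{-n}$ gives $\exp(Cn^2)$ brackets of weak-$L_2$ size $C2^{-n}$.

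Some regularity of $h$ is needed in Theorem 5.1(ii). A convex set with two points has entropy at least $\ln(1/u)-O(1)$. A function $h$ with sufficiently long constant stretches therefore admits only singletons, even if its integral diverges.

Theorems 3.1 and 5.1 determine what an upper bound on the entropy can guarantee. They do not characterize individual bracketing limits, which we have done only for ellipsoids. We do not know whether every sample continuous stationary Gaussian process on a compact interval is a bracketing limit.

## REFERENCES

ALON, N., MAKARYCHEV, K., MAKARYCHEV, Y. and NAOR, A. (2006). Quadratic forms on graphs. *Invent. Math.* **163** 499–522.

ANDERSEN, N. T., GINÉ, E., OSSIANDER, M. and ZINN, J. (1988). The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. *Probab. Theory Related Fields* **77** 271–305.

DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

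DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

DUDLEY, R. M. (1981). Donsker classes of functions. In *Statistics and Related Topics* 341–352. North-Holland, Amsterdam.

GLUSKIN, E. D. (1981). Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.* **15** 57–58.

JAIN, N. C. and MARCUS, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* **19** 216–231.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KASHIN, B. S. and SZAREK, S. J. (2003). The Knaster problem and the geometry of high-dimensional cubes. *C. R. Acad. Sci. Paris Sér. I* **336** 931–936.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LEWIS, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63** 207–212.

LI, W. V. and LINDE, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* **27** 1556–1578.

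MENDELSON, S. (2010). Empirical processes with a bounded $\psi_1$ diameter. *Geom. Funct. Anal.* **20** 988–1027.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé No. 5. École Polytechnique, Palaiseau.

PISIER, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge Univ. Press.

TALAGRAND, M. (1987). Donsker classes and random geometry. *Ann. Probab.* **15** 1327–1338.

TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
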